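\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert_1}

\title{Non-Stationary Restless Bandits:\\
A Short Proof of a Corrected Regret Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hung, Hsieh and Wang state that their algorithm NS-Whittle has Lagrangian regret
$\tO(N^2B^{1/4}T^{3/4})$ on restless bandits with $N$ arms and variation budget $B$,
and $\tO(N^2\sqrt T)$ when $B=0$. Their theorem cannot be proved as stated. On instances
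with three arms and three states, NS-Whittle has linear regret, and every learner has
worst-case regret $\Omega(T^{2/3}+B^{1/4}T^{3/4})$. We give a short proof of a corrected
theorem. If the algorithm occasionally keeps its policy for several rounds, the same regret
is $\tO(N^{3/4}B^{1/4}T^{3/4}+NT^{2/3})$. For every $B\ge1$ this recovers the announced rate,
with a smaller power of $N$ and no lower bound on transition probabilities.
\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a learner shares a limited number of activations
among $N$ Markov decision processes (MDPs), called arms. When the transition kernels are
unknown and drift, they must be estimated repeatedly from recent data.

Hung, Hsieh and Wang~\cite{hhw} study this problem along a single trajectory, without
resets. Their algorithm, NS-Whittle, computes an optimistic policy from a sliding window in
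every round. Their main result~\cite[Theorem~5.1]{hhw} bounds the cumulative Lagrangian
suboptimality of these policies. Its proof removes a set of bad rounds, introduces
likelihood ratios between kernels, and iterates a one-step regret decomposition.

The iteration is not valid. To expand the value of the policy $\pi_t$ along the observed
trajectory, one needs the action in round $t+1$ to be drawn from $\pi_t$, whereas it is
drawn from $\pi_{t+1}$. The price of an activation depends on the current state, so these
policies may disagree forever. The learner can keep planning to try an action and decline
it each time the occasion comes. This leads to the question:
\begin{quote}\centering
\emph{How much of the guarantee is true, and how simply can it be proved?}
\end{quote}

We show that the stated inequality fails for every learner, so we do not prove it verbatim.
We prove the announced $B^{1/4}T^{3/4}$ rate, for the same regret, after two corrections.
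The algorithm tosses a biased coin, and on heads it \emph{holds} its policy for about
$\log T/(1-\gamma)$ rounds. The bound acquires an additive $T^{2/3}$ term, which can be
dropped when $B\ge1$. Theorem~\ref{thm:neg} shows that the algorithm has to be changed and
that the extra term is unavoidable.

The proof of the upper bound rests on two observations.
\begin{itemize}
\item \textbf{Drift is an additive error.} In a discounted problem, the current kernel need
not lie in the confidence set. The window average does, and the simulation lemma, applied to
one arm at a time, pays for the difference.
\item \textbf{A hold samples the error of a plan.} The regret of a plan is bounded by the
confidence widths it would meet if it were followed. The coin draws an unbiased sample of
these widths, and the sampled widths are summed by counting.
\end{itemize}
The argument needs no set of bad rounds, confidence widening, likelihood ratio or regret
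recursion. It occupies Section~\ref{sec:one} and Appendices~\ref{app:tools}--\ref{app:main},
and uses no lemma of~\cite{hhw}.

\section{Related Work}

\paragraph{Offline RMABs}
The Lagrangian relaxation is Whittle's~\cite{whittle}. It turns an RMAB into a constrained
MDP, which is a linear program over occupancy measures~\cite{altman}. The optimistic version
of that program appears in~\cite{rm,efroni}. Our counterexample exploits the known fact that
an optimal plan for a constrained MDP may cease to be optimal at a later
state~\cite{haviv}.

\paragraph{Online learning in MDPs and bandits}
The simulation lemma, and the idea of following a policy for a full horizon in order to
explore, go back to Kearns and Singh~\cite{ks}. Optimism over kernels and the summation of
confidence widths follow~\cite{ucrl}, and the sliding-window confidence sets
follow~\cite{csz}. Ji and Li~\cite{jili} study the unconstrained, stationary analogue of
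our regret, and control the effect of policy changes by switching slowly. Exploration by a
biased coin, and the $T^{2/3}$ barrier caused by costly information, are familiar from
partial monitoring~\cite{cls}. Luo et al.~\cite{luo} obtain the exponents
$B^{1/4}T^{3/4}$ by forced exploration in drifting contextual bandits. Our lower bound uses
the block construction of~\cite{bgz}.

\paragraph{Online learning in RMABs}
Wang et al.~\cite{ucw} analyze Lagrangian regret arm by arm in stationary episodic RMABs,
and Shisher et al.~\cite{shisher} extend this approach to drifting kernels.
Lemma~\ref{lem:one} is an argument of the same kind. In those works each policy is run for
a whole episode, so the difficulty above does not arise. The closest work is~\cite{hhw},
from which we take the model, the regret, the confidence sets and the planning rule. We
know of no other proof or correction of its theorem.

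\section{Problem Statement}

\subsection{Restless Bandits with Drifting Kernels}

There are $N$ arms, an activation budget $K\in[N]$, a horizon $T\ge3$ and a discount factor
$\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Each arm has $S$ states and two actions, $1$ (active)
and $0$ (passive). We write $z=(s,a)$ for a state--action pair, $z_{t,i}$ for the pair of arm
$i$ in round $t$, and $\bs_t$ for the vector of states. Arm $i$ has known rewards
$R_i(z)\in[0,1]$. Its next state is drawn from $P_{t,i}(z_{t,i})$, independently of the
other arms. The kernels are unknown, are fixed in advance, and satisfy
\[
\sum_{t,i}B_{t,i}\le B,\qquad B_{t,i}=\max_z\norm{P_{t+1,i}(z)-P_{t,i}(z)}.
\]
By convention, $P_t=P_T$ for $t>T$, and $B_{t,i}=0$ for $t\le0$.

\subsection{Lagrangian Value and Regret}

For a stationary policy $\pi$, fixed kernels $M=(M_i)_{i\le N}$ and a multiplier
$\lambda\ge0$, let
\[
V^\pi_{M,\lambda}(\bs)=\lambda KH+\sum_{i=1}^N\E^\pi_M\Big[\sum_{k\ge0}\gamma^k
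\big(R_i(s_{k,i},a_{k,i})-\lambda a_{k,i}\big)\Bigm|\bs_0=\bs\Big].
\]
When $\pi$ is a product of one policy per arm, the $i$th summand depends only on arm $i$,
and we call it the \emph{arm value}. The maximum over $\pi$ is attained by such a product.

In round $t$, a learner chooses $\pi_t$ using the history and draws its actions from
$\pi_t(\cdot\mid\bs_t)$. Let $\lambda_t^*$ minimize $\max_\pi V^\pi_{P_t,\lambda}(\bs_t)$.
The minimization is at the current state, as in the proof of~\cite[Lemma~5.7]{hhw}.
The regret of~\cite{hhw} is
\[
\Reg(T)=\sum_{t=1}^T\Delta_t,\qquad
\Delta_t=\max_\pi V^\pi_{P_t,\lambda_t^*}(\bs_t)-V^{\pi_t}_{P_t,\lambda_t^*}(\bs_t).
\]
Let $U$ be an upper bound on every $\lambda_t^*$. One may always take $U=N/K$, since
$\lambda_t^*KH\le\max_\pi V^\pi_{P_t,\lambda_t^*}(\bs_t)\le\max_\pi V^\pi_{P_t,0}(\bs_t)\le NH$.
Arm values at $\lambda^*_t$ lie in $[-UH,H]$, so
\begin{equation}\label{eq:trivial}
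0\le\Delta_t\le N(1+U)H.
\end{equation}

\section{Methodology}

Fix a window $W\in[T]$, a widening parameter $\eta\ge0$, a coin bias $\eps$ and
$\delta,\delta'\in(0,1)$. Set
\[
\beta=\sqrt{2S\log(2ST/\delta)},\qquad \ell=\log(1/\delta'),\qquad h=\lceil H\log T\rceil.
\]
Then $\beta\ge\sqrt S$, $h\ge H$ and $\gamma^h\le1/T$.

\subsection{Sliding-Window Confidence Sets}

Let $n_{t,i}(z)$ count the rounds $q\ge1$ with $t-W\le q<t$ and $z_{q,i}=z$. Over these
rounds, let $\widetilde P_{t,i}(z)$ be the empirical law of the next state and
$\widehat P_{t,i}(z)$ the average of the true laws $P_{q,i}(z)$. If there are no such rounds,
put $\widetilde P_{t,i}(z)=0$ and $\widehat P_{t,i}(z)=P_{t,i}(z)$. The \emph{width} and the
confidence set are
\[
w_{t,i}(z)=\frac1{\sqrt{\max\{1,n_{t,i}(z)\}}},\qquad
\mathcal C_t=\big\{M:\norm{M_i(z)-\widetilde P_{t,i}(z)}\le\beta w_{t,i}(z)+\eta
\ \text{ for all }i,z\big\}.
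\]
The \emph{good event} is that
\begin{equation}\label{eq:good}
\norm{\widehat P_{t,i}(z)-\widetilde P_{t,i}(z)}\le\beta w_{t,i}(z)
\qquad\text{for all $t\le T$, $i$ and $z$}.
\end{equation}
Its probability is at least $1-N\delta$ (Lemma~\ref{lem:conc}).

\subsection{Optimistic Planning and Holding}

A \emph{plan} in round $t$ consists of a product policy $\pi_t$, kernels
$\bar P_t\in\mathcal C_t$ and a multiplier $\lambda_t\ge0$ such that
\begin{equation}\label{eq:saddle}
V^\pi_{M,\lambda_t}(\bs_t)\le V^{\pi_t}_{\bar P_t,\lambda_t}(\bs_t)
\le V^{\pi_t}_{\bar P_t,\lambda}(\bs_t)
\qquad\text{for all $\pi$, $M\in\mathcal C_t$ and $\lambda\ge0$}.
\end{equation}
These are the two properties of the NS-Whittle planning step invoked
in~\cite[Lemma~5.7]{hhw}, and we take them as its definition.\footnote{The pseudocode
of~\cite{hhw} omits the term $\lambda KH$ from the multiplier update and breaks ties
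deterministically, while \eqref{eq:saddle} may require random tie-breaking. It also allows a
window for each arm. Our proof covers that case, with the largest window in the first term
of~\eqref{eq:main} and the smallest in the last.}

A plan is found by one linear program. The discounted frequencies $q_i(z,s')$ generated
from $\bs_t$ by pairs $(\pi,M)$ with $M\in\mathcal C_t$ are the nonnegative solutions of
\[
\sum_a q_i(s,a)=\mathbf 1\{s=s_{t,i}\}+\gamma\sum_zq_i(z,s),\qquad
\norm{q_i(z,\cdot)-q_i(z)\widetilde P_{t,i}(z)}\le(\beta w_{t,i}(z)+\eta)\,q_i(z),
\]
where $q_i(z)=\sum_{s'}q_i(z,s')$. The policy and kernels are recovered by normalizing.
Maximize the reward over this polytope, subject to at most $KH$ discounted activations.
Never activating is feasible and $V$ is the Lagrangian, so duality gives~\eqref{eq:saddle}.

\begin{algorithm}[h]
\caption{NS-Whittle with holds ($\eps=0$ gives NS-Whittle)}\label{alg}
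\begin{algorithmic}[1]
\STATE $t\leftarrow1$
\WHILE{$t\le T$}
\STATE Compute a plan $(\pi_t,\bar P_t,\lambda_t)$, and toss a coin with heads probability $\eps$.
\STATE On tails, follow $\pi_t$ for one round and set $t\leftarrow t+1$.
\STATE On heads, follow $\pi_t$ for $h$ rounds (a \emph{hold}) and set $t\leftarrow t+h$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $\mathcal T\subseteq[T]$ be the set of rounds in which a plan is computed. Regret is
charged in all $T$ rounds, always to the policy actually followed.

\section{Theoretical Analysis}

\subsection{Main Results}

Let $p_{\min}$ be the least nonzero transition probability. The claim
of~\cite[Theorem~5.1]{hhw} is that the regret of NS-Whittle is at most
\begin{equation}\label{eq:hhw}
F(W,\eta)=\frac{2NH(N+UK)BW}{\eta}+\gamma N(1+U)H^2
\bigg[\Big(2+\frac1{p_{\min}}\Big)\sqrt{T\ell}
+\frac{NT}{p_{\min}}\Big(\eta+(1+\sqrt2)\beta\sqrt{\tfrac{2S}{W}}\Big)\bigg]
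\end{equation}
with probability $1-6\delta'-N/\delta$, where $N/\delta$ is presumably a misprint for
$N\delta$. The corrected theorem is as follows.

\begin{theorem}\label{thm:main}
For $0<\eps\le1$, with probability at least $1-2\delta'-N\delta$, Algorithm~\ref{alg}
satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le(1+U)H\bigg[2HBW+HN\eta T+3Nh\eps T+(23+2\ell)\,\beta NT\sqrt{\frac{Sh}{\eps W}}\bigg].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
With $\eta=0$ and suitable $W$ and $\eps$, with the same probability,
\[
\Reg(T)=\tO\Big((1+U)\big[H^{7/4}N^{3/4}S^{1/2}B^{1/4}T^{3/4}+H^{5/3}NS^{2/3}T^{2/3}\big]\Big).
\]
If $B\ge1$, then $\Reg(T)=\tO\big((1+U)H^{7/4}NS^{1/2}B^{1/4}T^{3/4}\big)$.
\end{corollary}

Both are proved in Appendix~\ref{app:main}. The notation $\tO$ hides only absolute
constants and logarithms.

\begin{remark}\normalfont
For $B\ge1$, Corollary~\ref{cor} matches every tuning of~\eqref{eq:hhw}. Indeed,
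$F\ge f_1+f_2+f_3$ with $f_1=N(1+U)HBW/\eta$, $f_2=\gamma N^2(1+U)H^2T\eta$ and
$f_3=\gamma N^2(1+U)H^2TS/\sqrt W$. Hence, for all $W$ and $\eta$,
\[
F(W,\eta)\ge(f_1f_2f_3^2)^{1/4}=\gamma^{3/4}(1+U)H^{7/4}N^{7/4}S^{1/2}B^{1/4}T^{3/4}.
\]
The tuned Algorithm~\ref{alg} therefore has regret
$\tO\big((\gamma N)^{-3/4}\inf_{W,\eta}F(W,\eta)\big)$ when $\gamma>0$.
\end{remark}

The next theorem, proved in Appendix~\ref{app:neg}, explains the two corrections. It plays no
part in the upper bound.

\begin{theorem}\label{thm:neg}
Consider instances with $N=S=3$, $K=U=1$, $\gamma=1/4$ and $p_{\min}\ge1/4$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, for $0\le B\le T$, every learner
has $\E\,\Reg(T)\ge c\,(T^{2/3}+B^{1/4}T^{3/4})$ on some instance with variation at most $B$.
\item[(b)] There is a stationary instance on which NS-Whittle, with any $\eta\le1$ and
$W>2\beta^2$, has $\Delta_t\ge1/120$ in every odd round $t>2\beta^2+1$.
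\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
Take $B=0$, $W=T$ and $\eta=\delta=\delta'=1/T$ in~\eqref{eq:hhw}, or $\delta=T$ if
$N/\delta$ is read literally. Together with~\eqref{eq:trivial}, the claim would give
expected regret $\tO(\sqrt T)$. Part (a) rules this out, however the algorithm is
interpreted. Part (b) shows that NS-Whittle also misses the $T^{3/4}$ rate.
\end{remark}

\subsection{Proof Sketch}

Lemma~\ref{lem:one} bounds the regret of a plan by the nearby drift plus the widths along
its trajectory. The drift sums to the first term of~\eqref{eq:main}, and the optional
widening gives the second. The rounds inside holds are charged by~\eqref{eq:trivial}, which
gives the third. Lemma~\ref{lem:sum} sums the widths and gives the fourth.

\subsection{Regret of a Single Plan}\label{sec:one}

For $t\in\mathcal T$, let $\E_t$ denote expectation, given the history before the coin toss,
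over the trajectory that would result from following $\pi_t$ forever under the true kernels
$P_t,P_{t+1},\dots$. Define
\[
G_t=\E_t\sum_{i}\sum_{k\ge0}\gamma^kw_{t,i}(z_{t+k,i}),\qquad
D_{t,k}=\sum_i\sum_{q=t-W}^{t+k-1}B_{q,i}.
\]

\begin{lemma}\label{lem:one}
On the good event, every $t\in\mathcal T$ satisfies
$\Delta_t\le(1+U)H\big[\beta G_t+HN\eta+\sum_{k\ge0}\gamma^kD_{t,k}\big]$.
\end{lemma}

\begin{proof}
Write $C=(1+U)H/2$, and evaluate all values at $\bs_t$. Each $\widehat P_{t,i}(z)$ is an
average of laws $P_{q,i}(z)$ with $t-W\le q\le t$, so
\begin{equation}\label{eq:drift}
\sum_i\max_z\norm{\widehat P_{t,i}(z)-P_{t+k,i}(z)}\le D_{t,k},\qquad
\sum_i\max_z\norm{P_{t,i}(z)-P_{t+k,i}(z)}\le D_{t,k}-D_{t,0}.
\end{equation}

Let $\pi'$ be a product policy that is optimal at all states for $(P_t,\lambda_t)$. Its arm
values lie in $[0,H]$, because remaining passive earns a nonnegative payoff. Use in turn
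the minimality of $\lambda_t^*$, the simulation lemma (Lemma~\ref{lem:sim}), and
\eqref{eq:saddle} with $\widehat P_t\in\mathcal C_t$:
\[
\max_\pi V^\pi_{P_t,\lambda_t^*}\le V^{\pi'}_{P_t,\lambda_t}
\le V^{\pi'}_{\widehat P_t,\lambda_t}+C\sum_k\gamma^kD_{t,0}
\le V^{\pi_t}_{\bar P_t,\lambda_t^*}+C\sum_k\gamma^kD_{t,0}.
\]

Let $J$ be the Lagrangian value of $\pi_t$ at $\lambda_t^*$ under the changing kernels
$P_t,P_{t+1},\dots$. Since $\bar P_t$ and $\widehat P_t$ both lie in $\mathcal C_t$, their
rows differ by at most $2\beta w_{t,i}(z)+2\eta$. Lemma~\ref{lem:sim} and~\eqref{eq:drift}
give
\[
V^{\pi_t}_{\bar P_t,\lambda_t^*}-J\le C\Big[2\beta G_t+2HN\eta+\sum_k\gamma^kD_{t,k}\Big],
\qquad
J-V^{\pi_t}_{P_t,\lambda_t^*}\le C\sum_k\gamma^k(D_{t,k}-D_{t,0}).
\]
Add the three inequalities.
\end{proof}

\subsection{Counting the Sampled Widths}

During a hold, the learner really does follow the trajectory that defines $G_t$. A pair
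seen often in holds has a large count and hence a small width. This yields the following
bound, proved in Appendix~\ref{app:sum}.

\begin{lemma}\label{lem:sum}
Let $y=Sh/(\eps W)$, and suppose that $y\le1$ and $\ell\le\eps T$. With probability at least
$1-2\delta'$, there are at most $3\eps T$ holds and
$\sum_{t\in\mathcal T}G_t\le(23+2\ell)NT\sqrt y$.
\end{lemma}

\section{Limitations}

Theorem~\ref{thm:main} concerns a modified algorithm. As in~\cite{hhw}, the tuning uses $B$
and the analysis assumes exact planning. The activation budget enters only through the
relaxation, so more than $K$ arms may be active in a round. The same is true of the
threshold policy analyzed in~\cite{hhw}, and this notion of regret leaves no choice:
policies that respect the budget in every state can be forced to have linear regret
(Appendix~\ref{app:neg}). Our bounds match in $B$ and $T$ up to logarithms. We do not claim
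optimality in $N$, $S$ or $H$.

\section{Conclusion}

A learner that replans in every round may never test the plans on which it is judged.
Following a random fraction of those plans removes this obstacle. The $B^{1/4}T^{3/4}$ rate
announced in~\cite{hhw} then follows from the simulation lemma and a counting argument, and
with the additional $T^{2/3}$ term it is the minimax rate up to logarithms.

\begin{thebibliography}{99}
\bibitem{hhw} Y.-H. Hung, P.-C. Hsieh and K. Wang. Non-stationary restless multi-armed
bandits with provable guarantee. arXiv:2508.10804, 2025.
\bibitem{whittle} P. Whittle. Restless bandits: activity allocation in a changing world.
\emph{J. Appl. Probab.} 25A, 1988.
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall, 1999.
\bibitem{rm} A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov
decision processes. \emph{ICML}, 2019.
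\bibitem{efroni} Y. Efroni, S. Mannor and M. Pirotta. Exploration-exploitation in
constrained MDPs. arXiv:2003.02189, 2020.
\bibitem{haviv} M. Haviv. On constrained Markov decision processes.
\emph{Oper. Res. Lett.} 19, 1996.
\bibitem{ks} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning} 49, 2002.
\bibitem{ucrl} T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for
reinforcement learning. \emph{JMLR} 11, 2010.
\bibitem{csz} W. C. Cheung, D. Simchi-Levi and R. Zhu. Reinforcement learning for
non-stationary Markov decision processes: the blessing of (more) optimism. \emph{ICML}, 2020.
\bibitem{jili} X. Ji and G. Li. Regret-optimal model-free reinforcement learning for
discounted MDPs with short burn-in time. arXiv:2305.15546, 2023.
\bibitem{cls} N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial
monitoring. \emph{Math. Oper. Res.} 31, 2006.
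\bibitem{luo} H. Luo, C.-Y. Wei, A. Agarwal and J. Langford. Efficient contextual bandits in
non-stationary worlds. \emph{COLT}, 2018.
\bibitem{bgz} O. Besbes, Y. Gur and A. Zeevi. Optimal exploration-exploitation in a
multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316, 2014.
\bibitem{ucw} K. Wang, L. Xu, A. Taneja and M. Tambe. Optimistic Whittle index policy:
online learning for restless bandits. \emph{AAAI}, 2023.
\bibitem{shisher} M. K. C. Shisher, V. Tripathi, M. Chiang and C. G. Brinton. Online learning
of Whittle indices for restless bandits with non-stationary transition kernels.
arXiv:2506.18186, 2025.
\bibitem{weissman} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u and M. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.
\end{thebibliography}

\appendix

\section{Useful Lemmas}\label{app:tools}

Both lemmas are standard; see~\cite{ks} and~\cite{weissman,csz}. We prove the forms that we use.

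\begin{lemma}[Simulation]\label{lem:sim}
Fix one arm, a policy and a payoff $r(z)$. Let $v$ be the value function under a kernel $M$,
and suppose that $\max v-\min v\le L$. Let $z_k=(s_k,a_k)$ be the trajectory of the same
policy from $s_0$ when step $k$ uses a kernel $M_k$. Then
\[
\Big|v(s_0)-\E\sum_{k\ge0}\gamma^kr(z_k)\Big|
\le\frac L2\,\E\sum_{k\ge0}\gamma^k\norm{M(z_k)-M_k(z_k)}.
\]
\end{lemma}

\begin{proof}
The Bellman equation for $v$ gives
\[
\E\big[v(s_k)-\gamma v(s_{k+1})-r(z_k)\big]=\gamma\,\E\big[(M(z_k)-M_k(z_k))\cdot v\big].
\]
Multiply by $\gamma^k$ and sum over $k$. Then use $|(p-p')\cdot v|\le\frac L2\norm{p-p'}$ for
probability vectors $p,p'$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
The good event~\eqref{eq:good} has probability at least $1-N\delta$.
\end{lemma}

\begin{proof}
The inequality is immediate if $S=1$ or $n_{t,i}(z)=0$. Otherwise fix $i,t,z$, an integer
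$n\in[T]$ and a sign vector $\sigma\in\{\pm1\}^S$. Sum
$\sigma(s_{q+1,i})-P_{q,i}(z)\cdot\sigma$ over the first $n$ visits $q$ to $z$ in the window,
padding with zeros if there are fewer. These are martingale differences, each with
conditional range at most $2$. By the Azuma--Hoeffding inequality, the sum exceeds
$\beta\sqrt n$ with probability at most $e^{-\beta^2/2}=(\delta/(2ST))^S$. If
\eqref{eq:good} fails at $(t,i,z)$, this happens for $n=n_{t,i}(z)$ and some $\sigma$. Since
$S\ge2$, the union bound is at most
$N\cdot2ST^2\cdot2^S(\delta/(2ST))^S\le2N\delta^2/S\le N\delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

For the analysis, let the last hold run to completion, even past round $T$. The number $m$
of holds satisfies $\E\,2^m\le(1+\eps)^T\le e^{\eps T}$. By Markov's inequality,
$m\le(\eps T+\ell)/\log2\le3\eps T$ with probability at least $1-\delta'$. Put
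\[
Y_t=\sum_i\sum_{k<h}w_{t,i}(z_{t+k,i})\in[0,Nh].
\]
Since $H\gamma^h\le h/T$, we have $G_t\le\E_tY_t+Nh/T$.

\paragraph{Sampling.}
Let $t$ be the $j$th round of $\mathcal T$. Set $X_j=Y_t/(Nh)$ on heads and $X_j=0$ on
tails, and set $X_j=0$ for $|\mathcal T|<j\le T$. The variable $X_j$ is determined before
the next plan is computed. Given the history before the $j$th toss, its mean is
$\mu_j=\eps\,\E_tY_t/(Nh)$, with $\mu_j=0$ for $j>|\mathcal T|$. Since $e^{-x}\le1-x/2$ on
$[0,1]$, the conditional mean of $e^{\mu_j/2-X_j}$ is at most $1$. Hence
$\E\exp\sum_j(\mu_j/2-X_j)\le1$. By Markov's inequality, with probability at least
$1-\delta'$,
\begin{equation}\label{eq:sample}
\sum_{t\in\mathcal T}\E_tY_t\le\frac2\eps\Big(\sum_{t\text{ starts a hold}}Y_t+Nh\ell\Big).
\end{equation}

\paragraph{Counting.}
Fix an arm $i$, and cut $[T]$ into $\lceil T/W\rceil$ intervals of length at most $W$.
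Classify the $hm$ observations $z_{t+k,i}$ made during holds by their value $z$ and by the
interval containing the start $t$ of the hold. There are at most $d=4ST/W$ classes.

Consider the $j$th observation of a class, made in a hold that starts at $t$. At least $j-h$
of its predecessors in the class come from earlier holds, and these lie in the window of
round $t$. Thus $n_{t,i}(z)\ge j-h$. The widths in a class of size $r$ therefore sum to at
most $h+\sum_{j\le r}j^{-1/2}\le h+2\sqrt r$. By Cauchy--Schwarz and $dh=4\eps Ty$,
\[
\sum_{t\text{ starts a hold}}Y_t\le N\big(dh+2\sqrt{dhm}\big)
\le N\eps T\big(4y+2\sqrt{12y}\big)\le11N\eps T\sqrt y.
\]
With~\eqref{eq:sample}, this gives
$\sum_{t\in\mathcal T}G_t\le22NT\sqrt y+(2\ell+1)Nh/\eps$. Finally,
$h/\eps=yW/S\le T\sqrt y$.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
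Let $y=Sh/(\eps W)$. If $(23+2\ell)\sqrt y\ge1$, then \eqref{eq:main} follows
from~\eqref{eq:trivial}. Otherwise $y\le1$ and $\ell\le1/y\le\eps T$, so
Lemma~\ref{lem:sum} applies; moreover $H\le h\le W$. With probability at least
$1-2\delta'-N\delta$, its conclusion and the good event both hold.

At most $3h\eps T$ rounds lie outside $\mathcal T$, and each costs at most $N(1+U)H$. For the
rounds in $\mathcal T$, sum Lemma~\ref{lem:one}. The widths are bounded by
Lemma~\ref{lem:sum}. Each $B_{q,i}$ occurs in $D_{t,k}$ for at most $W+k$ values of $t$, so
\[
\sum_t\sum_k\gamma^kD_{t,k}\le B\sum_k\gamma^k(W+k)\le BH(W+H)\le2HBW.
\]
These contributions add up to~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let
\[
\rho=\max\Big\{\Big(\frac{S^2h^3B}{NT}\Big)^{1/4},\Big(\frac{S^2h^2}{T}\Big)^{1/3}\Big\}.
\]
If $\rho\le1$, take $\eps=\rho/h$ and $W=\lceil S^2h^2/\rho^3\rceil\le T$. Then
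$2HBW\le4N\rho T$ and $\sqrt y\le\rho/\sqrt S$, so the bracket in~\eqref{eq:main} is
$\tO(N\rho T)$. If $\rho>1$, use~\eqref{eq:trivial}. In both cases
$\Reg(T)=\tO((1+U)HNT\min\{\rho,1\})$, which gives the first bound. For $B\ge1$ we have
$\min\{\rho,1\}\le(S^2h^3B/T)^{1/4}$, which gives the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

\paragraph{The instances.}
Take $N=3$, $K=1$ and $\gamma=1/4$, so that $KH=4/3$. The states are $0,1,2$, and every arm
starts at $0$. From $0$ or $1$, an arm moves to $2$ under either action. From $2$, it moves
to $1$ with probability $1/2$ and otherwise to $0$. The only exception is that arm~3, when
activated in state $2$, moves to $1$ with probability $1/2+\theta_t$, where
$|\theta_t|\le1/4$. The rewards are
\[
R_1(s,a)=R_2(s,a)=a\,\mathbf 1\{s=2\},\qquad R_3(s,a)=s/2.
\]
All arms are in state $2$ in even rounds, and none is in odd rounds.

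Under the frozen kernel $P_t$, an activation in state $2$ adds $1$ to the expected
discounted reward of arm 1 or 2, and $\gamma\theta_t/2=\theta_t/8$ to that of arm 3. An
activation elsewhere adds nothing. These gains do not interact, because the times of the
visits to state $2$ are fixed. Hence, up to a constant independent of $\lambda$,
\[
\max_\pi V^\pi_{P_t,\lambda}(\bs_t)
=\tfrac43\lambda+\kappa_t\big[2(1-\lambda)_++(\theta_t/8-\lambda)_+\big].
\]
Here $x_+=\max\{x,0\}$, and $\kappa_t$ is the discounted number of visits to state $2$, which
is $16/15$ for even $t$ and $4/15$ for odd $t$. Since
$2\cdot\frac{16}{15}>\frac43>3\cdot\frac4{15}$, the unique minimizer is $\lambda_t^*=1$ for
even $t$ and $\lambda_t^*=0$ for odd $t$.

Let $u_t$ be the probability that $\pi_t$ activates arm 3 in the joint state $(2,2,2)$.
Keeping only the loss from this decision,
\begin{equation}\label{eq:loss}
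\Delta_t\ge\tfrac{16}{15}\big(1-\tfrac{\theta_t}8\big)u_t\ge u_t\quad(t\text{ even}),\qquad
\Delta_t\ge\tfrac{|\theta_t|}{30}\,\big|u_t-\mathbf 1\{\theta_t>0\}\big|\quad(t\text{ odd}).
\end{equation}
So the sign of $\theta_t$ is needed in odd rounds, but can be learned only at a cost in even
rounds. Also, a policy that activates at most one arm in expectation at $(2,2,2)$ loses at
least $4/15$ on arms 1 and 2 in every odd round. This proves the statement about hard
budgets made under Limitations.

\paragraph{Proof of (a).}
Let $m=\max\{1,\lfloor B^{3/4}T^{1/4}/2\rfloor\}\le T/2$, let
$n=\lfloor T/(2m)\rfloor\ge T/(4m)$, and let $\theta=n^{-1/3}/4$. On each of $m$ consecutive
blocks of $2n$ rounds, set $\theta_t=\pm\theta$ with an independent fair sign. Keep the last
sign in any remaining rounds. The variation is zero if $m=1$, and otherwise at most
$4\theta m\le m^{4/3}(4/T)^{1/3}\le B$.

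Fix a block and condition on the history before it. Let $\mathbb P_\pm$ be the laws of the
block's history under the two signs, and let $Z$ count the activations of arm 3 in its even
rounds. If $\E_-Z\ge1/(32\theta^2)=n^{2/3}/2$, then by~\eqref{eq:loss} the block has expected
regret at least $n^{2/3}/2$ under the minus sign. Otherwise, the chain rule for relative
entropy gives
\[
\mathrm{KL}(\mathbb P_-\Vert\mathbb P_+)=\E_-Z\cdot2\theta\log\frac{1+2\theta}{1-2\theta}
\le16\theta^2\,\E_-Z\le\frac12.
\]
By Pinsker's inequality, the total variation distance is then at most $1/2$. So
$\E_-u_t+\E_+(1-u_t)\ge1/2$ in each of the $n$ odd rounds, and by~\eqref{eq:loss} the expected
regrets under the two signs sum to at least $n\theta/60=n^{2/3}/240$.

In either case the block costs at least $n^{2/3}/480$ on average over its sign. Some fixed
sequence of signs therefore has expected regret at least
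$mn^{2/3}/480\ge m^{1/3}(T/4)^{2/3}/480$. Since $m\ge\max\{1,B^{3/4}T^{1/4}/4\}$, part (a)
follows.\qed

\paragraph{Proof of (b).}
Take $\theta_t=-1/4$ throughout. Let $A_t$ be the expected discounted number of activations
under $(\pi_t,\bar P_t)$ from $\bs_t$. The right inequality in~\eqref{eq:saddle} says that
$A_t\le4/3$, with equality if $\lambda_t>0$. The left one says that the plan is optimal from
$\bs_t$, at price $\lambda_t$, in each arm's extended MDP, where one chooses both an action
and a transition law from its confidence set. Let $v_i\ge0$ be the optimal value function
of that MDP.

Let $t$ be even, and suppose that $\lambda_t<1$. For $i=1,2$ we have
$v_i\le\frac43(1-\lambda_t)$, so activation gains $1-\lambda_t$ now and loses at most
$(1-\lambda_t)/3$ later. Both arms are then activated, and $A_t\ge2$, a contradiction. Thus
$\lambda_t\ge1$. Activating arm 3 gains at most $\gamma\max v_3\le1/3$, so it stays passive.
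Consequently arm 3 is never activated in state $2$, and its confidence set at the pair
$(2,1)$ is always the whole simplex.

Let $t$ be odd. State $2$ maximizes each $v_i$. For $i=1,2$ this holds because
$v_i(0),v_i(1)\le\gamma\max v_i$, and for $i=3$ because
$v_3(0),v_3(1)\le\frac12+\frac13<1\le v_3(2)$. From states $0$ and $1$, the sure move to $2$
lies in the confidence set of both actions. If $\lambda_t>0$, no arm is therefore activated
in the first step, and $A_t\le3\gamma H=1<4/3$, a contradiction. Thus $\lambda_t=0$.

At this price, the optimal behavior of arm 3 in its extended MDP is to move to state $2$ and
stay there, which the untested pair $(2,1)$ permits. If $\min\{W,t-1\}>2\beta^2$, the window
contains more than $\beta^2$ visits to $(2,0)$, none followed by state $2$. The confidence
radius at $(2,0)$ is then less than $1+\eta\le2$, so the passive action does not permit
staying in state $2$ with certainty. Hence $u_t=1$, and \eqref{eq:loss} gives
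$\Delta_t\ge1/120$.

Both comparisons for arm 3 in state $2$ are strict. The conclusion therefore also holds for
the deterministic greedy policy of~\cite{hhw} at the multiplier $\lambda_t$, with any
tie-breaking rule.\qed

\end{document}
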